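# Finite-Window Imitation Learning with Unobserved Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

When an expert sees a hidden context, its behavioral clone mistakes its own actions for evidence and can latch onto the wrong behavior forever. The theory of this effect gives the clone its entire history, while practical sequence models see only the last $L$ steps. We ask what the window changes. In the causal bandit, it removes the known phase transition: on every identifiable instance, the long-run imitation gap is exponentially small in $L$. In the latching regime, we determine the gap up to constant factors for every window and horizon, which locates the best window to within an additive constant. We also give a necessary and sufficient condition for a growing window to match the expert. Beyond this example, long windows succeed on every identifiable, full-support, single-state problem with two contexts. With three contexts, they can select the wrong expert in *every* context.

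## 1 Introduction

A finite history window is usually viewed as an approximation to the full history. This view matters when an expert has privileged information, since the learner needs history to infer what the expert knows. Swamy et al. (2022) explain how history can also hurt. An off-policy learner treats its past actions as the expert's and repeats them. In simulations of a full-history learner on a bandit problem, they observe a sharp transition between consistency and permanent *latching*. Their control experiments use a window of five steps.

Does a clone with a long window behave like a clone with the full history? The two agree for the first $L$ steps. After that, a windowed clone can forget the actions that misled it, and it can also forget the evidence that corrected it. Its long-run value depends on which of these rare events is rarer.

We find that ***the limits of long windows and long horizons do not commute: a window can remove latching, or it can make the clone latch onto the wrong expert almost all of the time.*** Our contributions are as follows.

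1. We give a condition under which plain behavioral cloning has long-run gap $e^{-\Omega(L)}$. It covers the causal bandit and all two-context problems in our class. No interaction, expert queries or latent-variable model is needed.
2. For the causal bandit in its latching regime, we prove matching upper and lower bounds for all windows and horizons. In both regimes, we characterize the growing windows that match the expert asymptotically.
3. We construct a three-context problem on which every sufficiently long window earns almost no reward, although the feedback almost always names the correct action.

## 2 Related Work

Ortega et al. (2021) introduce the confounded bandit and identify the clone's error as conditioning on its own actions. Swamy et al. (2022) define the performance measures we use and report the phase transition. Their off-policy lower bound uses a problem with unrecoverable mistakes, so it is compatible with our results. Vuorio et al. (2024) recover the interventional policy offline by estimating each context's dynamics from infinitely long, recurrent demonstrations. We study the unmodified cloning objective. Wen et al. (2020) ask how long a clone's window should be and study the question empirically. Park and Levine (2026) observe that history can hurt even with streaming data.

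The closest mathematical work is by Pinsky (2013, 2020), who computes the limiting speed of a random walk whose step law depends on a sliding average of its steps. The idea that large deviations over a window select among self-reinforcing regimes appears there. His regimes are ordered on a line. Ours compete in several dimensions and are tied together by Bayes' rule, and we also treat finite horizons and growing windows.

The full-history clone is a misspecified Bayesian learner, and its local stability condition is of the kind studied by Bohren and Hauser (2021). Fudenberg et al. (2026) study learners who recall a random subset of their experience. Our comparison of entry and exit probabilities follows the stochastic stability method of Young (1993) and Ellison (2000). We also use the bandwagon property of Kandori and Rob (1998) and the tilting argument of Bahadur and Ranga Rao (1960). Theorem 5.3 is analogous to Hajek's (1988) criterion for simulated annealing, with window length in the role of inverse temperature.

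## 3 The Latching Effect with a Finite Window

We consider single-state contextual problems with finite sets of contexts $\mathcal C$, actions and feedback symbols. A context $c$ is drawn uniformly and held fixed. The expert draws $a\sim\pi_c$, feedback is drawn as $o\sim\mathcal T_c(\cdot\mid a)$, and the unobserved reward is $r(a,c)\in[-1,1]$. We assume throughout that all action and feedback probabilities are positive, and that the problem is *identifiable*: $\mathcal T_c\ne\mathcal T_b$ for $c\ne b$.

Write $z=(a,o)$ and $P_c(z)=\pi_c(a)\mathcal T_c(o\mid a)$. Among policies that see the last $L_t$ pairs at time $t$, expected log loss on demonstrations is minimized by

$$
\pi(a\mid h_t)=\sum_c w_t(c)\pi_c(a),\qquad w_t(c)\propto\prod_{i=t-L_t}^{t-1}P_c(z_i).
$$

A *schedule* satisfies $L_1=0$ and $L_{t+1}-L_t\in\{0,1\}$. The fixed-window clone $\pi^L$ has $L_t=\min\{L,t-1\}$. The choice $L_t=t-1$ gives the off-policy learner of Swamy et al.

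Following that paper, the *average imitation gap* $\mathrm{AIG}(\pi,T)$ is the expert's expected average reward over $T$ steps minus that of $\pi$. A policy is *asymptotically value equivalent* (AVE) if this gap tends to zero. For $\pi^L$ the limit always exists, because its windows form a finite Markov chain.

**Problem 3.1 (Causal bandit; Ortega et al., 2021).** The context names the correct one of $K\ge2$ arms, and $r(a,c)=\mathbf 1\{a=c\}$. The expert pulls that arm with probability $p=1-\epsilon_{exp}$ and each other arm with probability $q=\epsilon_{exp}/(K-1)$, where $p>q>0$. Feedback reports whether the arm was correct, with error probability $\epsilon_{obs}\notin\{0,\frac12,1\}$.

The evidence carried by an action and by its feedback is measured by

$$
\alpha=\log\frac pq,\qquad \beta=\left|\log\frac{1-\epsilon_{obs}}{\epsilon_{obs}}\right|.
$$

Two exponents govern the problem:

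$$
e^{-R}=1-p-q+\frac{2\sqrt{pq}}{\cosh(\beta/2)},
$$

$$
e^{-I}=1-p-q+\frac{2\sqrt{pq}}{\cosh(\beta/2)}\;\min_{\lambda\ge0}\,\cosh\big((\lambda-\tfrac12)\alpha\big)\cosh\big((\lambda+\tfrac12)\beta\big).
$$

We have $0\le I<R$. Differentiating the convex objective at $\lambda=0$ shows that $I>0$ exactly when $\alpha>\beta$. We call this the *latching regime*.

For illustration, take the instance used by Vuorio et al., with $K=5$, $p=0.6$ and $\epsilon_{obs}=1/4$. Here $R\approx0.323$ and $I\approx0.067$. The theorems below have three consequences.

**Observation 1: A Window Removes Permanent Latching.** The full-history clone has a constant gap. The long-run gap of $\pi^L$ decays at rate $R-I\approx0.256$ in $L$.

**Observation 2: Too Much History Hurts, Even with Unlimited Data.** The best window is about $3.1\log T$, and its gap is about $T^{-0.79}$.

**Observation 3: Window Growth Has Its Own Phase Transition.** A window growing like $b\log t$ is AVE for $0<b<1/I\approx15$ and fails for $b>1/I$.

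## 4 A Large-Deviations Perspective on the Latching Effect

### 4.1 Guesses and Locks

Fix the true context $\star$. We may view the clone as drawing a *guess* $g_t\sim w_t$ and then following that expert for one step. A guess $c$ produces a pair with law

$$
B_c(a,o)=\pi_c(a)\mathcal T_\star(o\mid a).
$$

The clone is *locked on $c$* when every guess in its window was $c$. Breaking a stable lock requires an atypical window, which has exponentially small probability.

The two kinds of lock differ. To leave the correct lock, a fluctuation must overcome the evidence in both the actions and the feedback. To leave a wrong lock, it need only cancel the evidence in the actions, since the feedback already supports $\star$.

### 4.2 When the Correct Lock Lasts Longest

We measure these costs with the Chernoff information (Cover and Thomas, 2006, §11.9):

$$
\mathrm{Ch}(P,P')=-\min_{0\le\lambda\le1}\log\sum_zP(z)^{1-\lambda}P'(z)^\lambda=\min_Q\max\{\mathrm{KL}(Q\|P),\mathrm{KL}(Q\|P')\}. \tag{1}
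$$

Put $R=\min_{c\ne\star}\mathrm{Ch}(P_\star,P_c)$, which agrees with the formula above for the causal bandit. Put $A=\max_{c\ne\star}\mathrm{Ch}(\pi_\star,\pi_c)$.

**Theorem 4.1 (Windows remove latching).** *If $A<R$, then*

$$
\limsup_{t\to\infty}\mathbb P_{\pi^L}(g_t\ne\star)\le e^{-(R-A)L+o(L)}.
$$

*The condition $A<R$ holds whenever $\mathrm{Ch}(\pi_\star,\pi_c)$ is the same for all $c\ne\star$. In particular, $\lim_T\mathrm{AIG}(\pi^L,T)\le e^{-\Omega(L)}$ for every two-context problem, and for the causal bandit's experts under any identifiable feedback model.*

The guarantee extends to clones learned from finite data.

**Corollary 4.2.** *Suppose $A<R$ in every context. Given $N$ independent demonstrations of length $L+1$, let $\hat\pi$ use the empirical distribution of the action following each length-$L$ window. It may act arbitrarily on shorter or unseen windows. There are problem-dependent $b,\gamma>0$ such that, for $L=\lfloor b\log N\rfloor$ and all large $N$,*

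$$
\mathbb E\big[\limsup_T\mathrm{AIG}(\hat\pi,T)\big]\le N^{-\gamma}.
$$

## 5 Choosing the Window in the Causal Bandit

### 5.1 Fixed Windows

Our main result describes the joint effect of window and horizon. The constants in $\asymp$ depend only on the bandit instance.

**Theorem 5.1 (Gap of the windowed clone).** *If $\alpha>\beta$, then uniformly over $L,T\ge1$,*

$$
\mathrm{AIG}(\pi^L,T)\;\asymp\;e^{-(R-I)L}+\min\left\{1,\frac{\sqrt L\,e^{IL}}T\right\}.
$$

*If $\alpha\le\beta$, then $\lim_T\mathrm{AIG}(\pi^L,T)=e^{-RL+o(L)}$.*

Intuitively, a wrong lock lasts about $\sqrt L\,e^{IL}$ steps and the correct lock lasts about $\sqrt L\,e^{RL}$ steps. The first term is their ratio. The second is the cost of latching at the start of the episode. Both vary geometrically in $L$ until the second reaches one, so balancing them gives the following.

**Corollary 5.2 (The best window).** *If $\alpha>\beta$, then as $T\to\infty$ every optimal window satisfies*

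$$
L=\frac{\log T-\frac12\log\log T}{R}+O(1),\qquad \mathrm{AIG}(\pi^L,T)\asymp\left(\frac{\sqrt{\log T}}T\right)^{1-I/R}.
$$

### 5.2 Growing Windows

A bounded window leaves a positive gap, so AVE requires growth. The next result says exactly how much growth is safe.

**Theorem 5.3 (AVE of growing windows).** *In the causal bandit, a schedule with $L_t\to\infty$ is AVE if and only if*

$$
\sum_{t\ge1}\frac{e^{-IL_t}}{\sqrt{L_t+1}}=\infty.
$$

For example, when $\alpha>\beta$, a schedule with $L_t=(\log t+b\log\log t)/I+O(1)$ is AVE exactly when $b\le\frac12$. Taking $L_t=t-1$ shows that the full-history clone is AVE exactly when $\alpha\le\beta$. The phase transition observed by Swamy et al. is thus a special case of the criterion.

## 6 A Problem on Which Long Windows Fail

One might expect the advantage of the correct lock to persist with any number of contexts. It already fails with three.

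**Theorem 6.1 (Failure in every context).** *For every $\delta>0$, there is a problem with three contexts, four actions, three feedback symbols and reward $\mathbf 1\{a=c\}$ such that, in every context $c$:*

1. *The expert plays $c$ with probability at least $1-\delta$. After any action, the feedback equals $c$ with probability at least $1-\delta$.*
2. *For all sufficiently large $L$, the long-run average reward of $\pi^L$ is at most $\delta$.*
3. *The full-history clone has expected reward at least $(1-\delta)/3$ at every step.*

Simply playing the last feedback symbol is nearly optimal here, yet a long window does worse than chance. The clone leaves the truth through a nearby wrong context. Following that context's expert produces data that supports a third, distant context, from which both ways back are expensive. We prove all results in Appendix A.

## 7 Conclusion

The length of a clone's window determines how long its latches last. In the causal bandit, this gives a sharp rule for choosing the window and an exact criterion for consistency. Long windows always succeed with two contexts and can fail in every context with three. Our positive results concern single-state problems with full support. Problems with controlled states, and a complete characterization for three or more contexts, remain open.

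## A Proofs

The constants $\kappa>0$ and $C<\infty$ depend only on the problem and may change between occurrences. Let $\mathcal F_t$ record the guesses and pairs before time $t$. We sometimes start $\pi^L$ at time 1 with an arbitrary full window.

Write $\ell_{cb}=\log(P_c/P_b)$. A law $Q$ *favors* $c$ if $\mathbb E_Q\ell_{cb}>0$ for every $b\ne c$. In particular, $B_\star=P_\star$ favors $\star$. Define

$$
G_t^d=\{g_s=d\text{ for all }s\in[t-L_t,t)\},\qquad M_{db}(\lambda)=\mathbb E_{B_d}e^{\lambda\ell_{bd}}.
$$

Let $\eta_d(L)$ be the expectation of $-\log w(d)$ when the window consists of $L$ independent draws from $B_d$. If $Y_b$ is the window sum of $\ell_{bd}$, then for any $\lambda_b\in(0,1]$,

$$
1-w(d)\le-\log w(d)\le\sum_{b\ne d}\log(1+e^{Y_b})\le\sum_{b\ne d}\lambda_b^{-1}e^{\lambda_bY_b}. \tag{2}
$$

Hence $\eta_d(L)\le\sum_{b\ne d}\lambda_b^{-1}M_{db}(\lambda_b)^L$.

### A.1 Entering and Leaving a Lock

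Call $\mathcal D\subseteq\mathcal C$ *$(n,\psi)$-reachable* if, from every initial window and with probability at least $\psi$, the first $n$ guesses of $\pi^L$ include $L$ consecutive copies of some $d\in\mathcal D$.

**Lemma A.1.**

*(a) For any schedule and any $E\in\mathcal F_{t-L_t}$,*

$$
\mathbb P(E,\ G_t^d,\ g_t\ne d)\le\mathbb P(E)\,\eta_d(L_t).
$$

*(b) Suppose $\mathcal D$ is $(n,\psi)$-reachable. Put $f_t=1-\mathbb P(\bigcup_{d\in\mathcal D}G_t^d)$ and $\eta=\sum_{d\in\mathcal D}\eta_d(L)$. If $L_s=L$ on $[t,t+n]$, then $f_{t+n}\le(1-\psi)f_t+n\eta$. Consequently, for $\pi^L$ with any initialization and $t>L$,*

$$
f_t\le(1-\psi)^{\lfloor(t-L-1)/n\rfloor}+n\eta/\psi. \tag{3}
$$

*Proof.* Given $\mathcal F_{t-L_t}$, the probability of $G_t^d$ together with a specified window is $\prod_iw_i(d)B_d(z_i)\le\prod_iB_d(z_i)$. Multiply by $1-w_t(d)$ and sum over windows to get (a).

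The left endpoint of the window never decreases, so $G_s^d\cap\{g_s=d\}\subseteq G_{s+1}^d$. Suppose there is no lock in $\mathcal D$ at time $t+n$. Then either there was none throughout $[t,t+n]$, or one was broken during these $n$ steps. These events have probabilities at most $(1-\psi)f_t$ and $n\eta$. Iterating gives (3). ∎

**Lemma A.2.** *Suppose that for each $c$, some law $Q_c$ favors $\star$ and has $\mathrm{KL}(Q_c\|B_c)\le A'$. Then $\{\star\}$ is $(2L,e^{-A'L-o(L)})$-reachable.*

*Proof.* Change the law of the first $L$ steps by drawing $z_t\sim Q_{g_t}$, with guesses drawn as usual. Under the new law, Azuma's inequality bounds the log-likelihood ratio against the original law by $A'L+L^{2/3}$, with probability $1-o(1)$.

Continue this sequence with $L$ independent draws from $P_\star$. Throughout the $2L$ steps, each $\ell_{\star b}(z_t)$ has conditional mean at least $\kappa$. By Azuma's inequality, all length-$L$ sums exceed $\kappa L/2$ with probability $1-o(1)$.

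The clone can be coupled to this continuation until its first wrong guess after step $L$. On the event just described, each guess is wrong with probability at most $Ce^{-\kappa L/2}$. Thus guesses $L+1,\dots,2L$ all equal $\star$ with probability $1-o(1)$ under the new law. Changing back costs a factor $e^{-A'L-L^{2/3}}$. All bounds are uniform in the initial window. ∎

*Proof of Theorem 4.1.* By (1), for each $c$ there is an action law $\mu_c$ with $\mathrm{KL}(\mu_c\|\pi_c)\le A$ and $\mathrm{KL}(\mu_c\|\pi_\star)\le A$. Put $Q_c(a,o)=\mu_c(a)\mathcal T_\star(o\mid a)$. Then $\mathrm{KL}(Q_c\|B_c)\le A$ and $\mathrm{KL}(Q_c\|P_\star)\le A<R$.

Applying (1) again gives $\mathrm{KL}(Q_c\|P_b)\ge R$ for every $b\ne\star$. Therefore $\mathbb E_{Q_c}\ell_{\star b}\ge R-A>0$, and Lemma A.2 applies. By (2), $\eta_\star(L)\le Ce^{-RL}$. The probability bound follows from (3) and $\mathbb P(g_t\ne\star)\le f_{t+1}$. The reward gap at time $t$ is at most $2\mathbb P(g_t\ne\star)$.

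Finally, Hölder's inequality and identifiability give, for $0<\lambda<1$ and $c\ne\star$,

$$
\sum_zP_\star^{1-\lambda}P_c^\lambda<\sum_a\pi_\star^{1-\lambda}\pi_c^\lambda.
$$

The right side has a minimizer in $(0,1)$, so $\mathrm{Ch}(P_\star,P_c)>\mathrm{Ch}(\pi_\star,\pi_c)$. If the latter does not depend on $c$, then $R>A$. ∎

*Proof of Corollary 4.2.* Fix $\star$. There are $e^{O(L)}$ windows, and each has demonstration probability at least $e^{-O(L)}$. For small enough $b$, Hoeffding's inequality and a union bound show that, with probability at least $1-e^{-L}$, the policy $\hat\pi$ is within total variation $e^{-2RL}$ of $\pi^L$ on every full window.

Starting from a common window, the two policies can then be coupled for $m=\lceil e^{RL}\rceil$ steps with failure probability at most $2e^{-RL}$. By (3), the $m$th guess of $\pi^L$ is wrong with probability at most $e^{-(R-A)L+o(L)}$, whatever the initial window. Apply this to the $m$ steps ending at any late time, and average over the finitely many contexts. ∎

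### A.2 Sharp Estimates for the Causal Bandit

Label the feedback by $o=\pm1$ so that $+1$ is more likely on the correct arm. Then

$$
\ell_{cb}=x_c-x_b,\quad\text{where }x_c(a,o)=\mathbf 1\{a=c\}(\alpha+\beta o),
$$

and

$$
\mathrm{AIG}(\pi,T)=\frac{p-q}T\sum_{t\le T}\mathbb P(g_t\ne\star). \tag{4}
$$

Put $\rho(L)=(L+1)^{-1/2}e^{-IL}$ and $\sigma(L)=(L+1)^{-1/2}e^{-RL}$. We omit the argument when it is $L$. Call an ordered pair $(d,c)$ a *crossing* in either of two cases:

- $d=\star\ne c$, in which case we set $J=R$;
- $\alpha>\beta$ and $c=\star\ne d$, in which case we set $J=I$.

**Lemma A.3.**

*(a) For $c\ne\star$, the mean $\mathbb E_{B_d}\ell_{\star c}$ is positive if $d\ne c$, and has the sign of $\beta-\alpha$ if $d=c$. If $\alpha>\beta$, then every $B_c$ favors $c$, and $\mathbb E_{B_d}\ell_{cb}\le\mathbb E_{B_c}\ell_{cb}$ for all $b,c,d$.*

*(b) For a crossing $(d,c)$, the function $M_{dc}$ attains its minimum $e^{-J}$ at some $\theta\in(0,1)$. The law $Q=e^{J+\theta\ell_{cd}}B_d$ satisfies $\mathbb E_Q\ell_{cd}=0$ and $\mathbb E_Q\ell_{cb}=\mathbb E_Q\ell_{db}>0$ for $b\notin\{c,d\}$.*

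*(c) We have $\eta_\star\le C\sigma$. If $\alpha>\beta$, then $\eta_d\le C\rho$ for every $d$.*

*Proof.* (a) Let $D=\beta\tanh(\beta/2)$. Then $\mathbb E_{B_d}x_c=\pi_d(c)\nu_c$, where $\nu_\star=\alpha+D$ and $\nu_c=\alpha-D$ otherwise. The mean of $\ell_{\star c}$ is a positive KL divergence when $d=\star$, and equals $2qD$ when $d\notin\{\star,c\}$. When $d=c$, it equals

$$
q(\alpha+D)-p(\alpha-D)=(p+q)\big[\beta\tanh(\beta/2)-\alpha\tanh(\alpha/2)\big].
$$

If $\alpha>\beta$, every $\nu_c$ is positive, and the remaining claims follow from $p>q$.

(b) Put $\phi_\pm(\lambda)=\cosh((\lambda\pm\frac12)\beta)/\cosh(\beta/2)$. For distinct wrong arms $d,b$, direct calculation gives

$$
\begin{aligned}
M_{\star d}(\lambda)&=1-p-q+(pe^{-\lambda\alpha}+qe^{\lambda\alpha})\phi_-(\lambda),\\
M_{d\star}(\lambda)&=1-p-q+(pe^{-\lambda\alpha}+qe^{\lambda\alpha})\phi_+(\lambda),\\
M_{db}(\lambda)&=1-p-q+pe^{-\lambda\alpha}\phi_+(\lambda)+qe^{\lambda\alpha}\phi_-(\lambda).
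\end{aligned}
$$

Also, $pe^{-\lambda\alpha}+qe^{\lambda\alpha}=2\sqrt{pq}\cosh((\lambda-\frac12)\alpha)$. The first function is therefore minimized at $\frac12$, with value $e^{-R}$. If $\alpha>\beta$, the second has negative derivative at $0$ and positive derivative at $\frac12$, so it attains its minimum $e^{-I}$ between them.

The first-order condition is $\mathbb E_Q\ell_{cd}=0$. Since $xe^{\theta x}>x$ for $x\ne0$, every third arm $b$ satisfies

$$
e^{-J}\mathbb E_Qx_c>q\nu_c\ge q\nu_b=e^{-J}\mathbb E_Qx_b.
$$

(c) For a crossing, let $Y$ be a sum of $L$ independent copies of $\ell_{cd}$. Then

$$
\mathbb E_{B_d}\log(1+e^Y)=e^{-JL}\,\mathbb E_Q\big[e^{-\theta Y}\log(1+e^Y)\big].
$$

The last integrand decays exponentially in $|Y|$. Under $Q$, the Berry–Esseen theorem gives every unit interval probability $O((L+1)^{-1/2})$. The display is therefore at most $C(L+1)^{-1/2}e^{-JL}$.

For two wrong arms, evaluate at the minimizer $\theta$ of $M_{d\star}$. Since $\phi_-(\theta)<\phi_+(\theta)$, we have $M_{db}(\theta)<e^{-I}$. These terms in (2) are exponentially smaller than $\rho$. ∎

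The next lemma shows that these upper bounds on exit probabilities have the right order.

**Lemma A.4.** *Fix $m>0$ and a crossing $(d,c)$. For large $L$ and $t>2L$, let $E\in\mathcal F_{t-L}$ satisfy $E\subseteq G_{t-L}^d$ and $\mathbb P_{\pi^L}(E)\ge m$. Then*

$$
\mathbb P\big(E,\ g_s=d\text{ on }[t-L,t),\ g_t=c\big)\ge\kappa_mL^{-1/2}e^{-JL}.
$$

*If $\alpha>\beta$, we may also require $g_s=c$ on $[t,t+2L)$.*

*Proof.* First suppose $\alpha>\beta$. Take three independent blocks:

- $U$ has the law of the window at time $t-L$, conditional on $E$;
- $V\sim Q^{\otimes L}$;
- $W\sim B_c^{\otimes2L}$.

As in Lemma A.1, the law of $U$ is at most $B_d^{\otimes L}/m$. Place the concatenation $UVW$ at times $[t-2L,t+2L)$ and compute the weights along it. Set

$$
Y=\sum_i\ell_{cd}(V_i),\qquad \Lambda=-\sum_{s=t-L}^{t-1}\log w_s(d)-\sum_{s=t}^{t+2L-1}\log w_s(c).
$$

The required probability is exactly $\mathbb P(E)\,e^{-JL}\,\mathbb E e^{-\theta Y-\Lambda}$.

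By Berry–Esseen, there is a constant $h$ such that $H=\{|Y|\le h\}$ has probability at least $\kappa L^{-1/2}$. Given $U$, $W$ and any fixed set of at most $L/2$ coordinates of $V$, its conditional probability is at most $CL^{-1/2}$. We claim that

$$
\mathbb E[\Lambda\mathbf 1_H]\le Cm^{-1}L^{-1/2}. \tag{5}
$$

At the cost of the factor $1/m$, replace $U$ by independent draws from $B_d$. Bound each term of $\Lambda$ using (2), with one small exponent $\gamma>0$.

At time $t-k$, for $1\le k\le L$, the log-odds of $c$ against $d$ equal $Y+\Delta_k$, where

$$
\Delta_k=\sum_{i>L-k}\big[\ell_{cd}(U_i)-\ell_{cd}(V_i)\big].
$$

At time $t+k$, for $0\le k\le L$, the log-odds of $d$ against $c$ equal $-Y+\Delta_k'$, where

$$
\Delta_k'=\sum_{i\le k}\big[\ell_{dc}(W_i)-\ell_{dc}(V_i)\big].
$$

By Lemma A.3, both are sums of $k$ independent bounded variables with negative mean. For small $\gamma$, their exponential moments at $\gamma$ are at most $e^{-\kappa k}$. Each involves only $k$ coordinates of $V$. The corresponding contribution to (5) is therefore at most $CL^{-1/2}e^{-\kappa k}$ for $k\le L/2$, and at most $Ce^{-\kappa L}$ otherwise.

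The remaining $O(L)$ terms involve a third arm or a window inside $W$. Each of those log-odds is a sum of $L$ independent bounded variables with means at most $-\kappa$, so each contributes at most $Ce^{-\kappa L}$. This proves (5).

Thus $\mathbb E[\Lambda\mid H]\le C/m$. Jensen's inequality gives $\mathbb Ee^{-\theta Y-\Lambda}\ge\mathbb P(H)e^{-h-C/m}$, as required.

If $\alpha\le\beta$, then $d=\star$. The same argument applies after dropping $W$ and all terms with $s>t$. ∎

**Lemma A.5.** *Let $\alpha>\beta$ and $n=n(L)=2\lceil e^{IL/2}\rceil$. For large $L$, the set $\{\star\}$ is $(n,\kappa n\rho)$-reachable.*

*Proof.* **Reaching some lock.** We first show that $\mathcal C$ is $(2L,e^{-CL^{2/3}})$-reachable. Put $\mu_{cb}=\mathbb E_{B_c}\ell_{cb}<\alpha+\beta$, and run the clone for $L$ steps. By Lemma A.3(a) and Doob's maximal inequality, with probability at least $\frac12$,

$$
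\sum_{i\le k}\ell_{cb}(z_i)\le k\mu_{cb}+L^{2/3}\quad\text{for all }k\le L\text{ and }b\ne c.
$$

Let $c$ be an arm of largest weight after these steps. Choose $j=O(L^{2/3})$ so that $j(\alpha+\beta-\mu_{cb})\ge3L^{2/3}$ for all $b\ne c$. Require the next $j$ guesses to be $c$ and the next $j$ pairs to be $(c,+1)$. This pair maximizes every $\ell_{cb}$, so $c$ keeps the largest weight. The requirement therefore has probability at least $\kappa^j$.

Continue with $L-j$ independent draws from $B_c$. With probability at least $\frac12$, all their partial sums of each $\ell_{cb}$ stay within $L^{2/3}$ of their means. After $k\in[j,L]$ new pairs, the log-odds of $c$ against $b$ are then at least

$$
j(\alpha+\beta)+(k-j)\mu_{cb}-L^{2/3}-(k\mu_{cb}+L^{2/3})\ge L^{2/3}.
$$

Along such a continuation, the product of the probabilities of guessing $c$ is $1-o(1)$. This proves the claim.

**Moving to the correct lock.** Put $t_0=n/2$. By (3) and Lemma A.3(c), the clone is locked on some arm at time $t_0$ with probability $1-o(1)$. The probability that a lock breaks during $[t_0,n]$ is at most $Cn\rho=o(1)$. Hence some arm $d$ is guessed throughout $[t_0-L,n]$ with probability at least $1/(2K)$.

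If $d=\star$, we are done. Otherwise, for each $t\in[t_0+L,n-2L]$, apply Lemma A.4 to the crossing $(d,\star)$ and the event

$$
E_t=\{g_s=d\text{ on }[t_0-L,t-L)\}.
$$

The resulting events are disjoint, because $t$ is the first time from $t_0$ onward at which the guess differs from $d$. Their total probability is at least $(n/2-3L)\kappa\rho$. ∎

### A.3 Fixed and Growing Windows

*Proof of Theorem 5.1.* Suppose $\alpha>\beta$. For bounded $L$, all weights are bounded below and both sides of the estimate have constant order. We may therefore take $L$ large.

**Upper bound.** Combine (3) with Lemmas A.3(c) and A.5. Since $(n+L)\rho$ is bounded,

$$
1-\mathbb P(G_t^\star)\le Ce^{-\kappa\rho t}+C\sigma/\rho\qquad\text{for all }t. \tag{6}
$$

Here $\sigma/\rho=e^{-(R-I)L}$. Averaging over time and using (4) gives the upper bound.

**Lower bound.** Fix a wrong arm $c$. For any schedule, Jensen's inequality gives

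$$
\mathbb P(g_1=\dots=g_t=c)=\mathbb E_{B_c}\prod_{s\le t}w_s(c)\ge\exp\Big(-\sum_{s\le t}\eta_c(L_s)\Big), \tag{7}
$$

where the expectation is over independent pairs from $B_c$. Since $\sum_k\rho(k)<\infty$, this is at least $\kappa e^{-C\rho t}$ for $\pi^L$. Writing $F=T^{-1}\sum_{t\le T}\mathbb P(g_t=c)$, we obtain

$$
F\ge\kappa\min\{1,(\rho T)^{-1}\}. \tag{8}
$$

It remains to show $F\ge\kappa\sigma/\rho$. By (8), we may assume that $\rho T$ exceeds a large constant.

Let $Z$ count the maximal runs of guesses $c$ in $[1,T]$ that have length at least $2L$. All but at most one are followed by a different guess at some time $t\le T$. By Lemma A.1(a) with $E=G_{t-L}^c$, this happens at time $t$ with probability at most $C\rho\,\mathbb P(g_{t-L-1}=c)$. Therefore

$$
\mathbb EZ\le1+C\rho TF.
$$

On the other hand, (6) gives $\mathbb P(G_{t-L}^\star)\ge\frac12$ for $t\in[T/2,T-2L]$. By Lemma A.4, such a run starts at each of these times with probability at least $\kappa\sigma$. Hence $\mathbb EZ\ge\kappa\sigma T$. Combining these bounds with (8) gives

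$$
\sigma/\rho\le C(\rho T)^{-1}+CF\le CF.
$$

**The case $\alpha\le\beta$.** By Lemma A.3(a), $Q_c=(1-\delta)B_c+\delta P_\star$ favors $\star$ for each $\delta\in(0,1)$. Its divergence from $B_c$ tends to zero with $\delta$. Lemma A.2 and (3) now give

$$
\limsup_t\,[1-\mathbb P(G_t^\star)]\le e^{-RL+o(L)}.
$$

For large $L$ and $t$, Lemma A.4 then gives $\mathbb P(g_t\ne\star)\ge\kappa\sigma$. Apply (4). ∎

*Proof of Theorem 5.3.* **The case $\alpha>\beta$.** If $\sum_t\rho(L_t)<\infty$, then by (7) the clone guesses one wrong arm forever with positive probability. It is not AVE.

Suppose the series diverges, and put $f_t=1-\mathbb P(G_t^\star)$. For each large $L$, divide $\{t:L_t=L\}$ into full blocks $[t,t+n(L))$ with $L_{t+n(L)}=L$, leaving at most $n(L)$ steps. Treat every other step as a block of length one. At successive block starts, Lemmas A.1 and A.5 give

$$
f_{t_{k+1}}\le(1-\psi_k)f_{t_k}+e_k.
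$$

On full blocks, $\psi_k=\kappa n\rho$ and $e_k=Cn\sigma$. On leftover steps, $\psi_k=0$ and $e_k=C\sigma$.

Since $\sum_Ln(L)\rho(L)<\infty$ and $\sigma\le\rho$, the leftover errors are summable and $\sum_k\psi_k=\infty$. On full blocks, $e_k/\psi_k\to0$. Iterating the recursion gives $f_{t_k}\to0$. Within a block, $f_t$ increases by at most $Cn\sigma\to0$. The clone is therefore AVE.

**The case $\alpha\le\beta$.** Here $I=0$, and the series diverges because $L_t<t$. We must show that $\mathbb P(g_t=c)\to0$ for each wrong arm $c$.

Let $S_u$ be the window sum of $\ell_{\star c}$ at time $u$, so that $w_u(c)\le e^{-S_u}$. Put $\xi_i=\ell_{\star c}(z_i)-\mathbb E_{B_{g_i}}\ell_{\star c}$, and let $X_u$ be the window sum of the $\xi_i$. Lemma A.3(a) gives

$$
S_u\ge X_u+\kappa\,\#\{i\in[u-L_u,u):g_i\ne c\}. \tag{9}
$$

The $\xi_i$ are bounded martingale differences with conditional variances bounded below. Given the past, a sum of the next $k$ has mean zero, second moment of order $k$, and fourth moment $O(k^2)$. By Hölder's inequality, its positive part has mean at least $\kappa\sqrt k$. By the Paley–Zygmund inequality, the sum exceeds $\kappa\sqrt k$ with probability at least $\kappa$.

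Fix an integer $m$ and $\delta\in(0,\frac14)$. Set $s_m=t$ and $s_{j-1}=s_j-\lfloor(1-\delta)L_{s_j}\rfloor$. Then $L_{s_0}\ge\delta^mL_t$ and $t-s_0\le mL_t$. Apply the preceding estimate to the disjoint intervals $[s_{j-1},s_j)$, and Chebyshev's inequality to the remaining at most $\delta L_{s_j}+1$ terms of each window. Except with probability $(1-\kappa)^m+Cm\delta+o(1)$, some $s=s_j$ satisfies $X_s\ge\kappa\sqrt{L_s}$.

By Azuma's inequality and union bounds, the following also hold with probability $1-o(1)$ as $t\to\infty$:

- Every sum of $k$ consecutive $\xi_i$ in $[s_0-L_t,t]$ has absolute value at most $\sqrt k\log L_t$.
- No $u\in[s_0,t]$ has both $S_u\ge L_t^{1/3}$ and $g_u=c$.

Assume these events. Take $u\in[s,t]$, suppose no guess in $[s,u)$ is $c$, and put $k=u-s$. If $k\le L_u$, then (9) gives

$$
S_u\ge X_s-2\sqrt k\log L_t+\kappa k\ge X_s-C\log^2L_t.
$$

If $k>L_u$, it gives $S_u\ge\kappa L_u-\sqrt{L_u}\log L_t$. For large $t$, both bounds exceed $L_t^{1/3}$, so $g_u\ne c$. By induction, $g_t\ne c$. Thus

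$$
\limsup_t\mathbb P(g_t=c)\le(1-\kappa)^m+Cm\delta.
$$

Let $\delta\to0$ and then $m\to\infty$. ∎

### A.4 The Three-Context Problem

*Proof of Theorem 6.1.* Contexts and feedback symbols lie in $\{1,2,3\}$, and actions lie in $\{0,1,2,3\}$. For a small $\zeta>0$, let

$$
\pi_c(a)\propto\zeta^{u_c(a)},\qquad \mathcal T_c(o\mid a)\propto\zeta^{v_c(a,o)}.
$$

The action exponents are:

| $u_c(a)$ | $a=0$ | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|---|
| $c=1$ | 1 | 0 | 1000 | 1000 |
| $c=2$ | 1 | 1000 | 0 | 1000 |
| $c=3$ | 1000 | 10 | 100 | 0 |

Set $v_c(a,o)=\mathbf 1\{o\ne c\}$, except that

$$
v_1(1,2)=v_1(0,3)=v_2(2,1)=v_3(0,1)=v_3(0,2)=300,\qquad v_3(2,1)=100.
$$

All normalizing constants are $1+O(\zeta)$. For small $\zeta$, this proves identifiability and part 1. In the rest of this proof, $C$ does not depend on $\zeta$.

We have $P_c(z)=(1+O(\zeta))\zeta^{m_c(z)}$, where $m_c=u_c+v_c$:

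| $(m_1,m_2,m_3)$ | $o=1$ | $o=2$ | $o=3$ |
|---|---|---|---|
| $a=0$ | (1, 2, 1300) | (2, 1, 1300) | (301, 2, 1000) |
| $a=1$ | (0, 1001, 11) | (300, 1000, 11) | (1, 1001, 10) |
| $a=2$ | (1000, 300, 200) | (1001, 0, 101) | (1001, 1, 100) |
| $a=3$ | (1000, 1001, 1) | (1001, 1000, 1) | (1001, 1001, 0) |

Take $\zeta$ small enough that $m_c(z)<m_b(z)$ implies $\ell_{cb}(z)\ge1$. For each true context, choose an intermediate context $c'$, a target $d$, a pair $y_c$ for each possible guess $c$, and a cost $J$:

| $\star$ | $c'$ | $d$ | $y_\star$ | $y_{c'}$ | $y_d$ | $J$ |
|---|---|---|---|---|---|---|
| 1 | 2 | 3 | (0, 2) | (2, 1) | (3, 2) | 2 |
| 2 | 1 | 3 | (0, 1) | (1, 2) | (3, 1) | 2 |
| 3 | 1 | 2 | (1, 3) | (0, 3) | (0, 3) | 10 |

In each row, the tables give three properties for small $\zeta$:

- (i) $B_c(y_c)\ge\zeta^J/2$ for every $c$.
- (ii) $m_{c'}<m_\star$ at all three pairs.
- (iii) $m_d<m_{c'}$ at $y_{c'}$ and $y_d$.

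**Leaving the target.** For $b\ne d$, the term of $M_{db}(\frac12)$ indexed by $z=(a,o)$ has order $\zeta$ raised to the power

$$
u_d(a)+v_\star(z)+\tfrac12\big[m_b(z)-m_d(z)\big].
$$

The tables give these lower bounds on the power, over all $o$ and $b\ne d$:

| | $a=0$ | $a=1$ | $a=2$ | $a=3$ |
|---|---|---|---|---|
| $\star\in\{1,2\}$ | 350 | 4.5 | 49 | 499 |
| $\star=3$ | 150 | 499 | 49 | 499 |

Thus $M_{db}(\frac12)\le C\zeta^{2J+1/2}$, and (2) gives $\eta_d(L)\le4(C\zeta^{2J+1/2})^L$. For small $\zeta$ we have $M_{db}(\frac12)<1$, so $B_d$ favors $d$ by Jensen's inequality.

**Reaching the target.** Start from any window. Change the law of the first $2L$ steps by setting $z_t=y_{g_t}$. By (i), changing back costs at most a factor $(\zeta^J/2)^{2L}$.

Under the new law, (ii) gives $w_t(\star)\le e^{-L}$ for $L<t\le2L$. With probability $1-o(1)$, the window after step $2L$ therefore contains only $y_{c'}$ and $y_d$. By (ii) and (iii), both pairs have $\ell_{db}\ge1$ for every $b\ne d$. Since $B_d$ also favors $d$, the continuation argument of Lemma A.2 shows that the next $L$ guesses are all $d$ with probability $1-o(1)$.

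Hence $\{d\}$ is $(3L,\frac12(\zeta^J/2)^{2L})$-reachable for large $L$. By (3),

$$
\limsup_t\mathbb P(g_t\ne d)\le24L\,(4C\sqrt\zeta)^L.
$$

Fix $\zeta$ small enough that this tends to zero as $L\to\infty$ and that $\zeta^{10}<\delta/2$. In every row, the target expert earns $\pi_d(\star)\le\zeta^{10}$. This proves part 2.

**The full-history clone.** Factor $\sum_cw_t(c)P_c(a,o)$ as $\bar\pi(a)\bar{\mathcal T}(o\mid a)$. The next pair has law $\bar\pi(a)\mathcal T_\star(o\mid a)$. Bayes' rule and Cauchy–Schwarz give

$$
\mathbb E[w_{t+1}(\star)\mid\mathcal F_t]=w_t(\star)\sum_a\pi_\star(a)\sum_o\frac{\mathcal T_\star(o\mid a)^2}{\bar{\mathcal T}(o\mid a)}\ge w_t(\star).
$$

Thus $\mathbb P(g_t=\star)\ge\frac13$ for every $t$, which proves part 3. ∎
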